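# Manifold-Regularized Low-Rank Approximation with a Penalized Basis: Hardness, Approximation, and Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**—Manifold-regularized matrix factorization has a closed-form solution when the basis factor is orthonormal. This paper determines how far that property extends when orthonormality is replaced by a nonnegative convex spectral penalty on the Gram matrix of the basis. If the penalty function is nonincreasing on its domain, the model reduces to the orthonormal one or to the truncated SVD. For every other such penalty, with the rank as part of the input, the optimal value is NP-hard to approximate within some constant factor larger than one. This holds for complete data whose nearest-neighbor graph is a perfect matching. For the ridge penalty, we obtain matching orders in terms of the condition number $\kappa$ of the regularization matrix. The best polynomial-time approximation ratio is $1+\Theta((1-1/\kappa)^2)$ unless P = NP, whereas the worst ratio of a local minimum to the global minimum is $\Theta(\kappa^{1/3})$.

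**Index Terms**—Matrix factorization, graph regularization, hardness of approximation, local minima, weight decay

## 1 Introduction

A low-rank factorization $A\approx UY$ represents the columns of a data matrix $A\in\mathbb R^{m\times n}$ by a basis $U\in\mathbb R^{m\times r}$ and coordinates $Y\in\mathbb R^{r\times n}$. To keep neighboring points close in these coordinates, one often adds a term $\lambda\operatorname{tr}(Y\Phi Y^T)$, where $\Phi$ is a graph Laplacian or another positive semidefinite matrix. This term can be made arbitrarily small by shrinking $Y$ and enlarging $U$. Every model of this kind must therefore fix the scale of its factors.

Several normalizations are in use. Graph-regularized nonnegative factorization [7] rescales the basis vectors to unit length. Relation regularized matrix factorization (RRMF) [12] uses ridge penalties,

$$\min_{U,Y}\ \|A-UY\|_F^2+\alpha\big(\|U\|_F^2+\|Y\|_F^2\big)+\lambda\operatorname{tr}(Y\Phi Y^T).\tag{1}$$

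Zhang and Zhao [19] proposed the model, called MMF,

$$\min_{U^TU=I_r,\ Y}\ \|A-UY\|_F^2+\lambda\operatorname{tr}(Y\Phi Y^T),\tag{2}$$

and proved that an optimal basis consists of the $r$ leading eigenvectors of $A(I+\lambda\Phi)^{-1}A^T$. A closed form also exists if the rows of $Y$ are constrained to be orthonormal instead [10]. We consider only normalizations of $U$.

In the experiments of [19], models (1) and (2) classify about equally well, but (1) is much slower to solve. This leaves open whether the orthonormal constraint is essential, or whether a comparable solution of (1) has been overlooked. Both models are easy without the graph term. Without the rank bound, (1) is equivalent to a convex problem with a weighted nuclear norm [15], [17].

A small example shows that the two models differ. Take a graph with one edge, $r=1$, $\alpha=1$, $\lambda=12$, and

$$A=\begin{bmatrix}13&-4\\-4&13\end{bmatrix}.$$

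Then $U=Y^T=(2,2)^T$ is a strict local minimizer of (1) with value 306, although the value 226 is attainable (see Section 5). Model (2) is an eigenspace problem and has no such points.

Model (1) is also the training problem of a two-layer linear network with weight decay and unwhitened inputs. Without weight decay, such networks have no nonglobal local minima under standard rank assumptions [4]. Nonglobal minima of regularized linear networks were found computationally in [14]. We know of no earlier hardness result for (1), nor of a sharp bound on its local minima.

Familiar hardness results for matrix factorization rely on entrywise weights or missing data [8], or on nonnegativity [18]. None of these is present in (1). Closer to our work are the NP-hardness of general quadratic optimization on the Grassmannian [11], of the unbalanced Procrustes problem [16], and of orthogonal trace minimization with a linear term [20]. Our reduction passes through a quadratic problem on projectors that was studied in quantum embedding by Ayral et al. [2]. We need hardness for that problem with coefficient matrices of bounded norm and an additive gap proportional to the dimension, and we prove this directly.

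We study the family

$$\inf_{U,Y}\ F(U,Y)=\|A-UY\|_F^2+\operatorname{tr}(Y\Omega Y^T)+\operatorname{tr}g(U^TU),\qquad \Omega=\beta I+\lambda\Phi,\tag{3}$$

where $\beta\ge0$, $\lambda>0$, and $r\le m$. We call $g:[0,\infty)\to[0,\infty]$ *admissible* if it is convex, lower semicontinuous, and finite at some positive point. Its *domain* is the interval on which it is finite.

For MMF, $\beta=0$ and $g$ is zero at 1 and infinite elsewhere. For RRMF, $\beta=\alpha>0$ and $g(s)=\alpha s$. The family also contains the soft orthogonality penalty $\alpha\|U^TU-I\|_F^2$ and the $p$th powers of the Schatten $p$-norms, $2\le p<\infty$. For RRMF, we write $\kappa$ for the condition number of $\Omega$. Our results are the following.

- For admissible $g$, the closed form extends only to models that reduce to MMF or to the truncated SVD. Every other model (3) is NP-hard to approximate within some constant factor. The same hardness holds for the constraint that $U$ have unit columns. The hard instances have $r=m/2$, and their graph is the nearest-neighbor graph of the data.
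- For every fixed rational $\kappa>1$, RRMF is NP-hard to approximate within $1+c_*(1-1/\kappa)^2$, where $c_*>0$ is an absolute constant. The ratio $1+2(1-1/\kappa)^2$ is attainable in polynomial time.
- Every local minimum of RRMF is within a factor $10+9\kappa^{1/3}$ of the optimum. For every $\kappa>1$, some strict local minimum is at least $\kappa^{1/3}/3$ times the optimum.

Section 2 eliminates $Y$ and treats the tractable penalties. Section 3 proves the hardness results, and Section 4 gives the approximation algorithm. Local minima are analyzed in Section 5, and Section 6 concludes.

## 2 Low-Rank Approximation with a Penalized Basis

We write $F^*$ for the infimum in (3), $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\|\cdot\|_*$ for the nuclear norm.

The objective is unchanged under $(U,Y)\mapsto(UO,O^TY)$ with $O$ orthogonal. We may therefore assume that

$$U=[\sqrt{s_1}\,u_1,\ldots,\sqrt{s_r}\,u_r]$$

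with orthonormal $u_l$ and $s_l\ge0$. The rows $y_l$ of $Y$ then decouple:

$$F=\|A\|_F^2+\sum_{l=1}^r\Big(y_l(s_lI+\Omega)y_l^T-2\sqrt{s_l}\,u_l^TAy_l^T+g(s_l)\Big).$$

Let $\Omega=\sum_jd_j\Pi_j$ be the spectral decomposition, and set

$$C_j=A\Pi_jA^T,\qquad f_j(s)=\frac{s}{s+d_j}\quad(s>0),\qquad f_j(0)=0.$$

Minimizing over each $y_l$ and $s_l$ gives

$$F^*=\sum_j\operatorname{tr}C_j-\max_{u_1,\ldots,u_r}\sum_{l=1}^rh(u_l),\qquad h(u)=\sup_{s\ge0}\Big\{\sum_jf_j(s)\,u^TC_ju-g(s)\Big\},\tag{4}$$

where the maximum is over orthonormal systems.

Suppose that $g$ is nonincreasing on its domain, and let $\bar s$ be the supremum of the domain. Each $f_j$ is nondecreasing, so the expression in braces is nondecreasing on the domain.

If $\bar s<\infty$, then $\bar s$ belongs to the domain by lower semicontinuity, and $s=\bar s$ is optimal for every $u$. If $\bar s=\infty$, then $h(u)=u^TAA^Tu-\inf g$. In both cases $h$ is a quadratic form plus a constant, and we obtain the following extension of the formula in [19].

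**Theorem 1.** *Let $g$ be admissible and nonincreasing on its domain. If $\bar s<\infty$, then (3) is solved by $U=\sqrt{\bar s}\,\hat U$ and $Y=U^TA(\bar sI+\Omega)^{-1}$, where $\hat U$ consists of $r$ orthonormal leading eigenvectors of $A(I+\Omega/\bar s)^{-1}A^T$. If $\bar s=\infty$, then $F^*$ is the squared error of the rank-$r$ truncated SVD plus $r\inf g$, independently of $\Omega$.*

## 3 Hardness Analysis

For the remaining penalties, the best scale in (4) depends on the direction $u$. We use this dependence to encode a maximum cut. Two published results are needed.

*Maximum cut* [1], [6]. There is a rational $\gamma_0>0$ for which the following is NP-hard. Given a graph of maximum degree three on $n_0$ vertices and an integer $k$, distinguish whether its maximum cut is at least $k$ or at most $k-\gamma_0n_0$.

We replace the graph by two disjoint copies of itself and double $k$. We may then assume that some maximum cut has a sign vector $x\in\{\pm1\}^{n_0}$ with $\sum_ix_i=0$.

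*Expansion* (a consequence of Selberg's theorem; see [13, Section 4.4]). There is $c_0>0$ such that, for every prime $p$ and every real function $v$ on $G=SL_2(\mathbb F_p)$ with mean $\bar v$,

$$\sum_{a=1}^2\sum_{\pi\in G}\big(v(\pi_a\pi)-v(\pi)\big)^2\ge c_0\sum_{\pi\in G}\big(v(\pi)-\bar v\big)^2,\qquad \pi_1=\pi_2^T=\begin{bmatrix}1&1\\0&1\end{bmatrix}.\tag{5}$$

### 3.1 Four Test Matrices

We first construct four matrices such that any matrix nearly commuting with them is close to an assignment of one number to each vertex. Using a Cayley graph for such a purpose is an idea familiar from quantum expanders [5].

Let $p$ be the least prime larger than $\max(2n_0,6)$, and let $N=n_0|G|$. Index $\mathbb R^N$ by pairs $(i,\pi)$ with $1\le i\le n_0$ and $\pi\in G$. For $y\in\mathbb R^{n_0}$, write $D_y=\operatorname{diag}(y)\otimes I_{|G|}$.

For $a=1,2$, let $R_a$ be the permutation matrix of $(i,\pi)\mapsto(i,\pi_a\pi)$. Let $R_{2+a}$ be diagonal with entries

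$$z_a(i,\pi)=\tilde\chi(e_1^T\pi e_a+i).$$

Here $\chi$ is the quadratic character of $\mathbb F_p$, and $\tilde\chi$ equals $\chi$ except that $\tilde\chi(0)=1$. These four matrices are orthogonal and commute with every $D_y$.

Call a triple $(i,j,\varrho)$, with $\varrho\in G$, *trivial* if $i=j$ and $\varrho=I$. We claim that for every other triple there is $a\in\{1,2\}$ such that

$$z_a(i,\pi)\ne z_a(j,\pi\varrho)\quad\text{for at least a quarter of all }\pi\in G.\tag{6}$$

The first row $\xi$ of a uniformly random $\pi$ is uniform on $\mathbb F_p^2\setminus\{0\}$. Consider the affine functions $\xi e_a+i$ and $\xi\varrho e_a+j$. If they are proportional for both values of $a$, then $\varrho=(j/i)I$, and $\det\varrho=1$ gives $j=\pm i$ in $\mathbb F_p$. Since $0<i+j<p$, the triple is then trivial.

Choose $a$ for which the functions are not proportional, and consider

$$\sum_{\xi\in\mathbb F_p^2}\chi(\xi e_a+i)\,\chi(\xi\varrho e_a+j).$$

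If the linear parts are independent, this sum is zero. Otherwise it is $p$ times the character sum of a quadratic with two distinct roots, and hence equals $\pm p$. Replacing $\chi$ by $\tilde\chi$ and deleting $\xi=0$ changes it by at most $2p+1$. The mean of $z_a(i,\pi)z_a(j,\pi\varrho)$ is therefore at most $(3p+1)/(p^2-1)\le1/2$, which proves (6).

Now let $S$ be any $N\times N$ matrix. Its entries are partitioned into the functions

$$v(\pi)=S_{(i,\pi),(j,\pi\varrho)},$$

one for each triple. The orthogonal projection of $S$ onto $\{D_y\}$ replaces $v$ by $\bar v$ for trivial triples and by zero for the others.

The sum $\sum_{a=1}^4\|R_aSR_a^T-S\|_F^2$ also splits over the triples. By (5), the terms $a=1,2$ contribute at least $c_0\|v-\bar v\|^2$ for each triple. For a nontrivial triple, the terms $a=3,4$ contribute at least $4\sum_{\pi\in\mathcal Z}v(\pi)^2$, where $\mathcal Z$ is the set in (6). These two contributions control the mean as well, because

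$$\tfrac14|G|\,\bar v^2\le\sum_{\pi\in\mathcal Z}\bar v^2\le2\sum_{\pi\in\mathcal Z}v(\pi)^2+2\|v-\bar v\|^2.$$

Summing over the triples yields the following lemma.

**Lemma 1.** *There is an absolute constant $C$ such that every $N\times N$ matrix $S$ satisfies*

$$\min_y\|S-D_y\|_F^2\le C\sum_{a=1}^4\|SR_a-R_aS\|_F^2.$$

### 3.2 A Quadratic Problem on Projectors

We next encode the cut in the maximization of

$$Q(P)=\operatorname{tr}(PBPB)+\operatorname{tr}(PE)\tag{7}$$

over orthogonal projectors $P$ of order $m=7N$ and rank $r=m/2$.

Number the seven blocks of order $N$ by $0,\ldots,6$. Let $W$ be the adjacency matrix of the graph, let $R_5=I$, and let $w$ be a positive integer to be fixed later. Define

$$M_{0a}=wI,\qquad M_{a6}=wR_a\quad(1\le a\le5),\qquad M_{06}=W\otimes I_{|G|},$$

and put $M_{ab}=0$ for the other pairs $a<b$. For symmetric matrices $S_0,\ldots,S_6$ of spectral norm at most one, set

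$$T_{ab}=\tfrac12(M_{ab}-S_aM_{ab}S_b),\qquad V=\sum_{a<b}\|T_{ab}\|_F^2.$$

We relate $V$ to the maximum cut, and then $Q$ to $V$.

For a sign vector $x$, the choice

$$S_0=S_6=D_x,\qquad S_1=\cdots=S_5=-D_x\tag{8}$$

gives $V=10w^2N+2|G|\operatorname{cut}(x)$. To see that no choice is much better, define $\eta\ge0$ by

$$V=w^2(10N-\eta^2)+\|T_{06}\|_F^2.$$

For orthogonal $R$ we have $\|S_aRS_b\|_F^2\le N$, and so

$$\begin{aligned}N-\tfrac14\|R-S_aRS_b\|_F^2&\ge\tfrac12\big(N+\langle S_aR,RS_b\rangle\big)\\&=\tfrac14\Big(\|S_aR+RS_b\|_F^2+(N-\|S_a\|_F^2)+(N-\|S_b\|_F^2)\Big).\end{aligned}$$

The number $\eta^2$ is a sum of ten such nonnegative expressions. Hence, for $1\le a\le5$,

$$\|S_0+S_a\|_F\le2\eta,\qquad\|S_aR_a+R_aS_6\|_F\le2\eta,\qquad N-\|S_0\|_F^2\le4\eta^2.$$

Thus $\|S_0R_a-R_aS_6\|_F\le4\eta$. Taking $a=5$ gives $\|S_0-S_6\|_F\le4\eta$, and consequently $\|S_0R_a-R_aS_0\|_F\le8\eta$.

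By Lemma 1, the projection $D_y$ of $S_0$ satisfies $\|S_0-D_y\|_F=O(\eta)$. Let $x$ be a sign vector with $x_iy_i=|y_i|$. Since $|y_i|\le1$, we have $(1-|y_i|)^2\le1-y_i^2$, and therefore

$$\begin{aligned}\|S_0-D_x\|_F^2&\le\|S_0-D_y\|_F^2+N-\|D_y\|_F^2\\&=2\|S_0-D_y\|_F^2+N-\|S_0\|_F^2=O(\eta^2).\end{aligned}$$

The same estimate holds for $S_6$. Because $\|W\|_2\le3$, it follows that

$$\|T_{06}\|_F^2\le2|G|\operatorname{cut}(x)+c_1\eta\sqrt N$$

with an absolute constant $c_1$. Maximizing $c_1\eta\sqrt N-w^2\eta^2$ over $\eta$ gives

$$V\le10w^2N+2|G|\operatorname{maxcut}+\frac{c_1^2N}{4w^2}.\tag{9}$$

We fix $w$ so that $c_1^2/(4w^2)\le\gamma_0/2$.

Let $\tilde M$ be the symmetric matrix with zero diagonal blocks and $\tilde M_{ab}=(b-a)M_{ab}$ for $a<b$. For a small rational $\delta>0$, put

$$B=\operatorname{diag}(-3,-2,\ldots,3)\otimes I_N,\qquad E=-B^2+\delta\tilde M.$$

Write $S=2P-I$, with blocks $S_{ab}$, and take $S_a=S_{aa}$ in the definition of $V$. The identity $\operatorname{tr}(PBPB)=\operatorname{tr}(PB^2)-\frac12\|PB-BP\|_F^2$ gives

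$$Q(P)=\sum_{a<b}\Big(-\tfrac14(b-a)^2\|S_{ab}\|_F^2+\delta(b-a)\langle S_{ab},M_{ab}\rangle\Big).\tag{10}$$

We first bound (10) from above. Let $\sigma^2=\sum_{a\ne b}\|S_{ab}\|_F^2$. Since $S^2=I$, for $a\ne b$ we have

$$I-S_a^2=\sum_{c\ne a}S_{ac}S_{ca},\qquad S_aS_{ab}+S_{ab}S_b=-\sum_{c\ne a,b}S_{ac}S_{cb}.$$

Both matrices have nuclear norm at most $\sigma^2$. All blocks of $S$ are contractions, so

$$S_{ab}+S_aS_{ab}S_b=(I-S_a^2)S_{ab}+S_a(S_aS_{ab}+S_{ab}S_b)$$

has nuclear norm at most $2\sigma^2$. Consequently,

$$\langle S_{ab},M_{ab}-T_{ab}\rangle=\tfrac12\langle S_{ab}+S_aS_{ab}S_b,M_{ab}\rangle\le\|M_{ab}\|_2\,\sigma^2.$$

Replace $M_{ab}$ by $T_{ab}$ in (10), absorb the error $O(\delta)\sigma^2$ into the quadratic terms, and complete the squares. For every projector $P$ and all small $\delta$, this yields

$$Q(P)\le\frac{\delta^2V}{1-O(\delta)}\le\delta^2V+O(\delta^3N).\tag{11}$$

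Conversely, use (8) with a maximum cut $x$ satisfying $\sum_ix_i=0$. Let $\Delta=\operatorname{diag}(S_0,\ldots,S_6)$. Let $\Xi$ be symmetric with zero diagonal blocks and $\Xi_{ab}=2T_{ab}/(b-a)$ for $a<b$.

Since $S_aT_{ab}S_b=-T_{ab}$, the matrices $\Delta$ and $\Xi$ anticommute. Hence $(\Delta+\delta\Xi)^2=I+\delta^2\Xi^2$, and

$$S=(\Delta+\delta\Xi)(I+\delta^2\Xi^2)^{-1/2}=\Delta+\delta\Xi+O(\delta^2)$$

is a symmetric involution, the remainder being measured in spectral norm. Its trace is an integer that depends continuously on $\delta$, so it equals $\operatorname{tr}\Delta=0$. Thus $P=(I+S)/2$ has rank $r$. Substitution in (10), together with $\operatorname{tr}B=\operatorname{tr}(\Delta B)=\operatorname{tr}(\Xi B)=0$, gives

$$Q(P)=\delta^2\big(10w^2N+2|G|\operatorname{maxcut}\big)+O(\delta^3N),\qquad\operatorname{tr}(PB)=O(\delta^2N).\tag{12}$$

In the two cases of the cut problem, the quantity $2|G|\operatorname{maxcut}$ differs by at least $2\gamma_0N$. The last term of (9) uses at most $\gamma_0N/2$ of this difference. For a small fixed $\delta$, (9), (11), and (12) therefore leave a gap of at least $\delta^2\gamma_0N$. This remains true after subtracting $(\operatorname{tr}PB)^2/r=O(\delta^4N)$. We have established the next lemma.

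**Lemma 2.** *There is an absolute constant $\gamma>0$ for which the following is NP-hard. Given rational symmetric matrices $B,E$ of even order $m$ and a rational $Q_0=O(m)$, distinguish between these cases, where $P$ ranges over the orthogonal projectors of rank $r=m/2$:*

*(a) some $P$ satisfies $Q(P)-(\operatorname{tr}PB)^2/r\ge Q_0+\gamma m$;*

*(b) every $P$ satisfies $Q(P)\le Q_0$.*

*This holds even when $\|B\|_2$ and $\|E\|_2$ are bounded by an absolute constant.*

### 3.3 Embedding in the Factorization Model

Take $n=2m$ data points, and join point $i$ to point $m+i$:

$$A=[A_1+A_2,\ A_1-A_2],\qquad\Phi=\begin{bmatrix}I&-I\\-I&I\end{bmatrix}.$$

Then $\Omega$ has the two eigenvalues $d_1=\beta$ and $d_2=\beta+2\lambda$, and $C_j=2A_jA_j^T$. Set $\tau=1-d_1/d_2\in(0,1]$.

Suppose that $g$ is admissible and is not nonincreasing on its domain. Its slopes are then positive on some open interval. A convex function has a second-order expansion at almost every point, so we can choose such a point $s_0>0$ with $g'(s_0)>0$. Choose $c>0$ so that the concave function

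$$q(s)=9cf_1(s)+cf_2(s)-g(s)$$

has $q'(s_0)=0$. Since $f_2''<0$, there is $\omega>0$ with

$$q(s_0+t)=q(s_0)-\omega t^2+o(t^2).$$

By concavity, there is also $t_0>0$ such that, for all $t\ge-s_0$,

$$q(s_0+t)\le q(s_0)-\tfrac\omega2\min(t^2,t_0^2).\tag{13}$$

Define the bounded functions

$$\psi(s)=\frac{f_1(s)}{f_1(s_0)},\qquad\varphi(s)=\frac1\tau\Big(\frac{f_2(s)}{f_2(s_0)}-\psi(s)\Big).$$

For $s>0$,

$$\varphi(s)=\frac{d_2\,s\,(s-s_0)}{s_0(s+d_1)(s+d_2)}.$$

Thus $\varphi(s_0)=0$ and $\varphi'(s_0)>0$. This is the step that needs two distinct eigenvalues of $\Omega$.

Let $\nu=\varphi'(s_0)^2/(4\omega)$. For an instance of Lemma 2 and a small $\varepsilon>0$, prescribe

$$C_1=9cI+\frac{\nu\varepsilon^2E-(\varepsilon/\tau)B}{f_1(s_0)},\qquad C_2=cI+\frac{(\varepsilon/\tau)B}{f_2(s_0)},\qquad A_j=(C_j/2)^{1/2}.\tag{14}$$

Both $C_j$ are positive definite when $\varepsilon/\tau$ is small.

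At $\varepsilon=0$, the data points are $4ae_i$ and $2ae_i$, with $a=\sqrt{c/2}$. Matched points are at distance $2a$, and all other pairs are at distance at least $2\sqrt2\,a$. For small $\varepsilon/\tau$, the matching is therefore the nearest-neighbor graph of the data.

For a unit vector $u$, put $b=u^TBu$ and $e=u^TEu$. These numbers are bounded by an absolute constant. The function maximized in (4) is

$$q_u(s)=q(s)+\varepsilon b\,\varphi(s)+\nu\varepsilon^2e\,\psi(s).$$

If $q_u(s_0+t)\ge q_u(s_0)$, then (13) gives $\min(t^2,t_0^2)\le O(\varepsilon)\min(|t|,1)$, and hence $t=O(\varepsilon)$. In this range, uniformly in $u$ and in the instance,

$$q_u(s_0+t)=q(s_0)-\omega t^2+\varepsilon b\varphi'(s_0)t+\nu\varepsilon^2e+o(\varepsilon^2).\tag{15}$$

The quadratic is maximized at $t=\varepsilon b\varphi'(s_0)/(2\omega)$, so

$$h(u)=q(s_0)+\nu\varepsilon^2(b^2+e)+o(\varepsilon^2).$$

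For an orthonormal basis $u_1,\ldots,u_r$ of the range of $P$, we have $\sum_l(u_l^TBu_l)^2\le\operatorname{tr}(PBPB)$. Equality holds when the basis diagonalizes $PBP$. Hence (4) becomes

$$F^*=\operatorname{tr}(C_1+C_2)-rq(s_0)-\nu\varepsilon^2\max_PQ(P)+o(\varepsilon^2)\,m.\tag{16}$$

Fix $\varepsilon$, independently of the instance, so that the remainder is at most $\nu\varepsilon^2\gamma m/8$ in absolute value.

It remains to make the data rational. Since $0\le f_j\le1$, changing each $C_j$ by at most $\zeta$ in spectral norm changes (4) by at most $4m\zeta$. A constant accuracy in $A_j$ therefore keeps this error below $\nu\varepsilon^2\gamma m/8$ and preserves the nearest neighbors. We obtain that accuracy by truncating the binomial series of the square root and rounding its coefficients. Each $A_j$ is then a fixed rational polynomial in $B$ and $E$, computable in polynomial time.

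The values of $F^*$ in cases (a) and (b) are now separated by at least $\nu\varepsilon^2\gamma m/2$. The separating threshold is a fixed linear combination of $m$, $\operatorname{tr}B$, $\operatorname{tr}E$, and $Q_0$, whose coefficients can also be rounded. Finally,

$$0\le F^*\le\|A\|_F^2+rg(s_0)=O(m),$$

so the additive gap is also a constant relative gap. This proves the counterpart of Theorem 1.

**Theorem 2.** *Fix $\beta\ge0$, $\lambda>0$, and an admissible $g$ that is not nonincreasing on its domain. There is $\epsilon_0>0$ such that approximating the optimal value of (3) within a factor $1+\epsilon_0$ is NP-hard. This holds even when $n=2m$, $r=m/2$, and $\Phi$ is the Laplacian of a perfect matching that is the nearest-neighbor graph of the data.*

### 3.4 Ridge Penalty and Unit Columns

For RRMF, we can track the dependence of the gap on the parameters. For any $d>0$, the substitution $U=\sqrt d\,U'$, $Y=\sqrt\alpha\,Y'$, $A=\sqrt{\alpha d}\,A'$, $\Omega=d\,\Omega'$ turns (1) into $\alpha d$ times an objective of the form

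$$F(U,Y)=\|A-UY\|_F^2+\|U\|_F^2+\operatorname{tr}(Y\Omega Y^T).\tag{17}$$

Take $d=\alpha+2\lambda$. In Section 3.3 we then have $g(s)=s$, $d_2=1$, $d_1=1/\kappa$, and $\tau=1-1/\kappa$. Choose $s_0=1$. For all $d_1\in[0,1)$,

$$\tfrac25\le c\le4,\qquad\omega\ge c/8,\qquad\tfrac14\le\varphi'(1)\le\tfrac12,\qquad|\varphi|\le1,\qquad0\le\psi\le2.$$

The first three derivatives of $q$, $\varphi$, and $\psi$ are uniformly bounded on $[\frac12,\frac32]$. Thus $\nu$ lies between two positive absolute constants, $t_0$ can be taken absolute, and the remainder in (16) is $O(\varepsilon^3m)$ with an absolute constant.

We may therefore take $\varepsilon$ to be a small absolute multiple of $\tau$. The gap is then at least an absolute multiple of $\tau^2m$, while $F^*=O(m)$ uniformly in $\kappa$.

Next consider the model in which the penalty on $U$ is replaced by the constraint that its columns have unit length. Every symmetric $r\times r$ matrix of trace $r$ is orthogonally similar to one with unit diagonal. The constraint is thus equivalent to $\sum_ls_l=r$.

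Use the data (14) built for $g(s)=s$ and $s_0=1$. The constrained optimum is at least $F^*-r$, which gives the required lower bound in case (b). In case (a), take the given $P$ and a basis $u_l$ of its range that diagonalizes $PBP$. Put $b_l=u_l^TBu_l$ and $\bar b=\operatorname{tr}(PB)/r$. The scales

$$s_l=1+\varepsilon(b_l-\bar b)\varphi'(1)/(2\omega)$$

sum to $r$, and (15) gives

$$\sum_lq_{u_l}(s_l)=rq(1)+\nu\varepsilon^2\big(Q(P)-(\operatorname{tr}PB)^2/r\big)+o(\varepsilon^2)m.$$

The corresponding objective value is $\|A\|_F^2-r-\sum_lq_{u_l}(s_l)$. The gap of Lemma 2 therefore persists, and the data can be rounded as before. We collect both conclusions.

**Theorem 3.** *The following hold on instances of the form described in Theorem 2.*

*(i) There is an absolute constant $c_*>0$ such that, for all fixed $\alpha,\lambda>0$, RRMF is NP-hard to approximate within $1+c_*(1-1/\kappa)^2$, where $\kappa=1+2\lambda/\alpha$.*

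*(ii) For every fixed $\lambda>0$, replacing $U^TU=I_r$ in (2) by the constraint that $U$ have unit columns makes the problem NP-hard to approximate within some constant factor larger than one.*

**Remark.** Take $\alpha=1$, $\lambda=3/2$, $X=\Omega^{-1/2}$, and $Y=U'X$. Then $X$ is rational with singular values $1$ and $1/2$, and (1) becomes $\|A-UU'X\|_F^2+\|U\|_F^2+\|U'\|_F^2$. Hence, unless P = NP, training a two-layer linear network with weight decay has no polynomial-time approximation scheme when the width is part of the input, even for input matrices of condition number two.

## 4 Convex Relaxation Method

We now show that the order $(1-1/\kappa)^2$ in Theorem 3 is the correct one. In this section and the next, $\Phi$ is any positive semidefinite matrix, and we use the form (17) scaled so that $I\preceq\Omega\preceq\kappa I$.

Let $D=\Omega^{1/2}$, and let $t_r(X)$ be the squared Frobenius distance from $X$ to the matrices of rank at most $r$. The factorization formula for the nuclear norm [15], [17] gives

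$$F^*=\min_{\operatorname{rank}X\le r}J(X),\qquad J(X)=\|A-X\|_F^2+2\|XD\|_*.$$

If $XD=\hat U\Sigma\hat V^T$ is an SVD with $r$ terms, then $U=\hat U\Sigma^{1/2}$ and $Y=\Sigma^{1/2}\hat V^TD^{-1}$ satisfy $F(U,Y)=J(X)$.

Let $X^*$ minimize $J$ without the rank bound. The optimality condition and strong convexity give, for every $X$,

$$\langle A-X^*,X\rangle\le\|XD\|_*,\qquad J(X)\ge J(X^*)+\|X-X^*\|_F^2.\tag{18}$$

In particular,

$$F^*\ge J(X^*)+t_r(X^*).\tag{19}$$

To estimate the cost of truncation, let $X\ne0$ be any matrix. Let $X_1=PX$ be its rank-$r$ truncated SVD, and let $X_2=X-X_1$. On the range of $X$, define

$$H=(XX^T)^{1/2},\qquad K=(X\Omega X^T)^{1/2},\qquad T=H^{-1/2}KH^{-1/2},$$

and put $\mu=\kappa^{1/4}$. The square root is operator monotone, so $I\preceq T\preceq\mu^2I$. Since $P$ commutes with $H$, we have $PK=(PH^{1/2})(PH^{-1/2}K)$, and therefore

$$\|X_1D\|_*=\|PK\|_*\le\tfrac12\big(\mu\|PH^{1/2}\|_F^2+\mu^{-1}\|PH^{-1/2}K\|_F^2\big).$$

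Add the same inequality for $I-P$. As in the proof of the Kantorovich inequality, use $\mu+t^2/\mu\le(\mu+1/\mu)t$ for $1\le t\le\mu^2$. With $\rho=(\mu+1/\mu)/2$, we get

$$\|X_1D\|_*+\|X_2D\|_*\le\tfrac12\operatorname{tr}\big(H(\mu I+T^2/\mu)\big)\le\rho\operatorname{tr}(HT)=\rho\|XD\|_*.$$

Now expand $\|A-X_1\|_F^2=\|(A-X)+X_2\|_F^2$ and apply the first inequality of (18) to $X_2$. The result is

$$J(X_1)\le\rho\big(J(X)+t_r(X)\big)+2\|X-X^*\|_F\|X\|_F.\tag{20}$$

This also holds for $X=0$. At $X=X^*$, the right-hand side is at most $\rho F^*$ by (19).

For large $\kappa$, we use a second candidate. If $P_A$ projects onto $r$ leading left singular vectors of $A$, then

$$J(P_AX)=t_r(A)+\|P_A(A-X)\|_F^2+2\|P_AXD\|_*\le F^*+J(X).\tag{21}$$

At $X=X^*$, this is at most $2F^*$. The two candidates give the following method.

**Relaxation algorithm for RRMF.**

1. Compute a minimizer $X$ of the convex function $J$.
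2. Form the rank-$r$ truncated SVD of $X$ and the matrix $P_AX$.
3. Return the factors of the candidate with the smaller value of $J$.

Exact computation is unnecessary. Step 1 can be solved to additive accuracy $\zeta$ in time polynomial in the input size and $\log(1/\zeta)$, and then $\|X-X^*\|_F^2\le\zeta$ by (18). The right-hand sides of (20) and (21) are locally Lipschitz in $X$, so backward errors in the SVD of $X$ are harmless even without a singular value gap. Finally, $J(X)\ge\|A-X\|_F^2+2\|X\|_F$ implies $F^*\ge\min(\|A\|_F,\|A\|_F^2)$, so polynomially many bits give any fixed relative accuracy.

To compare with Theorem 3, let $\kappa>1$ and $\tau=1-1/\kappa>1-1/\mu$. If $\mu\le4$, then $\rho-1=(\mu-1)^2/(2\mu)<2\tau^2$. If $\mu>4$, then $1<2\tau^2$. We arrive at the following theorem.

**Theorem 4.** *For every fixed $\eta>0$, RRMF with rational input can be approximated in polynomial time within the factor*

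$$(1+\eta)\min\Big\{2,\ \frac{\kappa^{1/4}+\kappa^{-1/4}}2\Big\}.$$

*Consequently, unless P = NP, for each rational $\kappa>1$ the infimum of the polynomial-time approximation ratios on instances of condition number at most $\kappa$ lies between $1+c_*(1-1/\kappa)^2$ and $1+2(1-1/\kappa)^2$.*

## 5 Analysis of Local Minima

RRMF is usually solved by local descent [12]. We show that the best guarantee available from local optimality grows with $\kappa$, unlike the bound in Theorem 4.

Let $(U,Y)$ be a local minimizer of (17), and put $Z=A-UY$. The first-order conditions are $ZY^T=U$ and $U^TZ=Y\Omega$. With $K=U^TU$, they imply

$$K=Y\Omega Y^T\succeq YY^T,\qquad\langle UY,Z\rangle=\operatorname{tr}K,\qquad F(U,Y)=\|Z\|_F^2+2\operatorname{tr}K.\tag{22}$$

The second-order condition is

$$\|\dot UY+U\dot Y\|_F^2-2\langle Z,\dot U\dot Y\rangle+\|\dot U\|_F^2+\operatorname{tr}(\dot Y\Omega\dot Y^T)\ge0\quad\text{for all }\dot U,\dot Y.\tag{23}$$

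### 5.1 A Family of Examples

Take $r=1$ and $\Omega=\operatorname{diag}(1,\kappa)$ with $\kappa>1$. This is the graph with one edge, written in its eigenbasis. Let $A=\operatorname{diag}(s+1,a)$ with $s>0$ and $a>\sqrt\kappa$.

The point $U=Y^T=\sqrt s\,e_1$ is stationary and has value $a^2+2s+1$. For $\dot U=(x_1,x_2)^T$ and $\dot Y=(y_1,y_2)$, the form in (23) equals

$$s(x_1+y_1)^2+(x_1-y_1)^2+(s+1)x_2^2-2ax_2y_2+(s+\kappa)y_2^2.$$

The point is thus a strict local minimizer whenever $a^2<(s+1)(s+\kappa)$. On the other hand, $X=\operatorname{diag}(0,a-\sqrt\kappa)$ has

$$J(X)=(s+1)^2+2a\sqrt\kappa-\kappa,$$

which is smaller whenever $a>s+\sqrt\kappa$.

Since $(s+\sqrt\kappa)^2<(s+1)(s+\kappa)$, nonglobal strict local minima exist for every $\kappa>1$. The example in Section 1 is the case $(\kappa,s,a)=(25,8,17)$, up to rotations.

Now put $\theta=\kappa^{1/3}$, $s=\theta^2-1$, and $a=\theta^{5/2}$. Then $a^2=(s+1)\kappa$, so the point is a strict local minimizer. Its value exceeds $\theta^5$, while $F^*\le3\theta^4-\theta^3$. The ratio exceeds $\theta/3$.

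### 5.2 A Matching Upper Bound

We return to a general local minimizer and keep $\theta=\kappa^{1/3}$. Our lower bounds on $F^*$ come from the inequality

$$F^*\ge2\langle A,\Lambda\rangle-\|\Lambda\|_F^2\qquad\text{whenever }\|\Lambda D^{-1}\|_2\le1.\tag{24}$$

It follows from $\|A-X\|_F^2\ge2\langle A-X,\Lambda\rangle-\|\Lambda\|_F^2$ and $\langle X,\Lambda\rangle\le\|XD\|_*$.

If $K$ is singular, the standard rank-deficiency argument [3] applies. A unit null vector $\xi$ of $K$ satisfies $U\xi=0$ and $Y^T\xi=0$. Taking $\dot U=v\xi^T$ and $\dot Y=\xi z^T$ in (23), for arbitrary $v$ and $z$, gives $\|ZD^{-1}\|_2\le1$. Then (24) with $\Lambda=Z$, together with (22), shows that the point is globally optimal.

Assume therefore that $s=\lambda_{\min}(K)>0$. Let $P$ project onto the range of $U$, and let $R=(I-P)Z=(I-P)A$. Since $PZ=UK^{-1}Y\Omega$, we have $PZ\Omega^{-1}Z^TP=P$. Thus (24) applies to $\Lambda=PZ$ and gives

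$$\|PZ\|_F^2+2\operatorname{tr}K\le F^*,\qquad F(U,Y)\le\|R\|_F^2+F^*.\tag{25}$$

It remains to estimate $R$. We use rank-one test directions, as in analyses of factorized problems such as [9]. Taking $\dot U=(I-P)v\xi^T$ with $\|v\|=1$ and $\dot Y=\zeta z^T$ in (23) yields

$$2(\xi^T\zeta)\,v^TRz\le\xi^T(YY^T+I)\xi+\zeta^T\big(\|z\|^2K+(z^T\Omega z)I\big)\zeta.\tag{26}$$

Let $\Pi$ be the spectral projector of $\Omega$ for the eigenvalues at most $\theta s$. Split $R=R_{\rm lo}+R_{\rm hi}$, where $R_{\rm lo}=R\Pi$.

*The high frequencies.* If $R_{\rm hi}\ne0$, then $\theta s<\kappa$, that is, $s<\theta^2$. In (26), let $\xi=\zeta$ be a unit eigenvector of $K$ for $s$, and optimize over scalar multiples of $z$. Using $YY^T\preceq K$, we find

$$(v^TRz)^2\le(s+1)\,z^T(sI+\Omega)z.$$

When $\Pi z=0$, the right-hand side is at most

$$(1+\theta^2)(1+1/\theta)\,z^T\Omega z\le(1+\theta)^2z^T\Omega z.$$

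Hence (24) applies to $\Lambda=R_{\rm hi}/(1+\theta)$. Since $\langle A,R_{\rm hi}\rangle=\|R_{\rm hi}\|_F^2$, it gives

$$\|R_{\rm hi}\|_F^2\le(1+\theta)F^*.\tag{27}$$

*The low frequencies.* Let $b=\|R_{\rm lo}\|_2$. If $b>0$, take $v$ and $z$ in (26) to be leading singular vectors of $R_{\rm lo}$, and set $\zeta=b(K+\theta sI)^{-1}\xi$. Because $z^T\Omega z\le\theta s$, we obtain

$$YY^T+I\succeq b^2(K+\theta sI)^{-1}\succeq\frac{b^2}{1+\theta}K^{-1}.$$

This is trivially true for $b=0$ as well. It says that all $r$ nonzero singular values of the augmented matrix $\hat X=U[Y,\ I_r]$ are at least $b/\sqrt{1+\theta}$.

The matrices $\hat X$ and $[R,\ 0]$ have orthogonal column spaces. Their row spaces are orthogonal too, because $RY^T=(I-P)U=0$. The nonzero singular values of their sum are therefore those of the two matrices taken together. Capping all of them at $b/\sqrt{1+\theta}$ and removing the $r$ largest shows that

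$$t_r\big(\hat X+[R,\ 0]\big)\ge\sum_i\min\Big\{\sigma_i(R)^2,\frac{b^2}{1+\theta}\Big\}\ge\frac1{1+\theta}\sum_i\min\{\sigma_i(R),b\}^2.$$

On the other hand,

$$[A,\ 0]-\hat X-[R,\ 0]=[PZ,\ -U].$$

This difference has squared norm at most $F^*$ by (25), and $t_r(A)\le F^*$. The triangle inequality gives $t_r(\hat X+[R,\ 0])\le4F^*$, and hence

$$\sum_i\min\{\sigma_i(R),b\}^2\le4(1+\theta)F^*.\tag{28}$$

Weyl's inequality gives $\sigma_i(R)\le b+\sigma_i(R_{\rm hi})$, and so $\sigma_i(R)\le\min\{\sigma_i(R),b\}+\sigma_i(R_{\rm hi})$. By (27) and (28),

$$\|R\|_F\le3\sqrt{(1+\theta)F^*}.$$

Together with (25) and Section 5.1, this proves our last theorem.

**Theorem 5.** *For all dimensions and ranks, every local minimizer of RRMF has value at most $(10+9\kappa^{1/3})F^*$. The same bound holds at every point satisfying the first- and second-order necessary conditions. Conversely, for every $\kappa>1$, nonglobal strict local minima occur already for $m=n=2$, $r=1$, and a graph with one edge. Some instance of this size has a strict local minimum larger than $\kappa^{1/3}F^*/3$.*

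## 6 Conclusions

Within the family (3) with admissible penalties, the closed form of Zhang and Zhao cannot be extended in any essential way. A penalty either forces a common scale on all basis directions, or lets the graph term vanish, or makes the problem NP-hard to approximate within some constant. Requiring only unit columns is also hard, so the orthogonality of the basis matters and not just its scale.

For ridge penalties, the difficulty is now quantified in two ways. The unavoidable relative loss in polynomial time has order $(1-1/\kappa)^2$, unless P = NP. The loss at a local minimum can be a factor of order $\kappa^{1/3}$, although one convex problem followed by truncation comes within a factor of two.

The constant $c_*$ produced by our reduction is very small, and the exact approximation threshold remains open. The reduction also needs a rank that grows with the dimension, so it does not settle the complexity for fixed $r$. Nonconvex spectral penalties are not covered by the dichotomy.
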